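# Rank aggregation with ties on a fixed rating scale: Polynomial-time Kemeny aggregation and a sharp threshold for the tie penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Judges often state their preferences on a scale with a fixed number $k$ of grades. This work determines the complexity of aggregating complete rankings of this kind into a ranking with ties, under the generalized Kendall-tau distance with penalty parameter $p$. Fix $k\ge2$ and a rational $p\in(0,1]$. If $k=2$ or $p<(k-1)/(2k-4)$, all optimal rankings can be listed in deterministic polynomial time. Otherwise, the problem is NP-hard. The threshold always exceeds $1/2$, so Kemeny aggregation with ties is solvable in polynomial time on every fixed scale, for any number of judges and items. The algorithm rests on a structural theorem: below the threshold, the number of buckets of an optimal ranking is bounded by a function of $k$ and $p$ alone. For Kemeny aggregation, both this bound and the exponent of the running time are triply exponential in a power of $k$. Triply exponential growth is shown to be necessary for the former and, under the Exponential Time Hypothesis, for the latter.

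**Keywords:** Rank aggregation; Kemeny aggregation; Rankings with ties; Rating scales; Computational social choice

## 1. Introduction

Rank aggregation combines the opinions of several judges into one ranking, and it is used in voting, information retrieval, and multi-criteria decision-making. When there are many items, judges seldom order all of them strictly. Approval ballots, star ratings, and review scores instead sort the items into a few ordered grades.

The classical consensus for rankings with ties is the median under the Kemeny–Snell distance [1]. Fagin et al. [2] embedded this distance in a family that charges a penalty $p$ for each pair tied in exactly one of two rankings. Akbari and Escobedo [3] introduced the associated aggregation problem, RANK-AGG($p$), in which $p=1/2$ gives Kemeny aggregation. They developed exact methods for it and pointed out how little is known about the consequences of choosing $p$. This work addresses two resulting questions for graded data: when can the problem be solved exactly in polynomial time, and how does the answer depend on $p$?

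Kemeny aggregation is NP-hard [4,5], even for three strict rankings [6,7], and the general problem remains hard when the consensus may contain ties [8]. Work on rankings with ties has therefore concentrated on integer programming, Condorcet-type decompositions, and heuristics [3,9–12]. When the consensus is strict, approximation algorithms are available for strict inputs, ratings, and top lists [13–15].

The closest earlier work is that of Zwicker [16], who studied rules that aggregate rankings with a prescribed number of buckets. Those rules are tractable when the inputs or the output have two buckets, and NP-hard when both have three. They use only majority margins and thus differ from the Kemeny–Snell median, which also rewards agreement on ties. It is shown here that this difference changes the complexity on every fixed scale. To our knowledge, no polynomial-time algorithm for the median was known even for three grades.

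The contributions are the following. They concern complete input rankings with at most $k$ buckets, and no constraint is placed on the consensus. Let $p_k=(k-1)/(2k-4)$, with $p_2=\infty$.

- For $p\in(0,1]$ with $p<p_k$, the number of buckets of every optimal ranking is bounded in terms of $k$ and $p$ (Theorem 1).
- For fixed $k$ and fixed rational $p$ in this range, all optimal rankings can be listed in polynomial time (Theorem 2). This includes Kemeny aggregation for every fixed $k$.
- For rational $p\in[p_k,1]$, the number of buckets is unbounded and the problem is NP-hard (Theorem 3).
- For $p=1/2$, the number of buckets can be triply exponential in $k$ (Theorem 4). Under the Exponential Time Hypothesis (ETH), the exponent of any polynomial-time algorithm must be as well (Theorem 5).

Section 2 sets up the notation. Section 3 bounds the number of buckets, and Section 4 gives the algorithm. Sections 5 and 6 establish the limits in $p$ and in $k$, and Section 7 concludes.

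## 2. Notation and preliminaries

Let $\mathcal X=\{1,\dots,n\}$ be the set of items. A *ranking* $\pi$ is an ordered partition of $\mathcal X$ into *buckets*, and $\pi_i$ is the index of the bucket containing $i$. Write $i\succ_\pi j$ if $\pi_i<\pi_j$, and $i\approx_\pi j$ if $\pi_i=\pi_j$. A *run* is a union of consecutive buckets.

**Definition 1.** A profile of input rankings $\pi^1,\dots,\pi^m$ is *$k$-graded* if each ranking has at most $k$ buckets. The number of input rankings that place $i$ ahead of $j$ is $s_{ij}$, and the number that tie them is $t_{ij}$. The *margin* of $i$ over $j$ is $s_{ij}-s_{ji}$. Two items are *identical* if $t_{ij}=m$.

**Definition 2** ([3]). A ranking pays $s_{ji}+pt_{ij}$ for placing $i$ ahead of $j$, and $p(s_{ij}+s_{ji})$ for tying them. RANK-AGG($p$) asks for a ranking that minimizes the total payment over all item-pairs.

For $p=0$ it is optimal to tie all items, so assume $p\in(0,1]$. Comparing each pair's payment with that of a tie shows that the optimal rankings are the maximizers of

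$$G(\pi)=\sum_{i\succ_\pi j}g_{ij},\qquad g_{ij}=\frac{p\,s_{ij}-(1-p)s_{ji}-p\,t_{ij}}{m}.\tag{1}$$

A $k$-graded profile has a convenient vector representation. Equip $(\mathbb R^k)^m$ with the inner product $\langle x,y\rangle=\frac1m\sum_l x_l^{\top}y_l$. Represent item $i$ by the unit vector $u_i$ whose $l$-th block is the standard basis vector with index $\pi^l_i$. Let $\Delta$ be the convex hull of the $u_i$.

Let $M$ be the $k\times k$ matrix with entries $p$ above the diagonal, $-p$ on it, and $p-1$ below it. Define the bilinear forms

$$g(x,y)=\frac1m\sum_l x_l^{\top}My_l,\qquad a(x,y)=g(x,y)-g(y,x).$$

Then $g(u_i,u_j)=g_{ij}$. For item-sets, write $u(U)=\sum_{i\in U}u_i$ and $g(U,V)=g(u(U),u(V))$, and likewise for $a$. Finally, let

$$\gamma=\min\left\{p,\ \frac{k-1-(2k-4)p}{2k}\right\}.$$

Note that $\gamma>0$ exactly when $p<p_k$, and that $\gamma=1/(2k)$ when $p=1/2$.

**Lemma 1.**

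(a) *For all $x,y$, both $|g(x,y)|$ and $|a(x,y)|$ are at most $k\|x\|\|y\|$.*

(b) *For $x,y\in\Delta$, both are at most $1$.*

(c) *For $x\in\Delta$, $g(x,x)\le-\gamma$.*

**Proof.** All entries of $M$ and $M-M^\top$ lie in $[-1,1]$. This gives (a) by the Cauchy–Schwarz inequality. It also gives (b), because every block of a vector in $\Delta$ is a probability vector.

For a probability vector $\mu\in\mathbb R^k$, let $\theta=\sum_r\mu_r^2\in[1/k,1]$. Then

$$-\mu^\top M\mu=(\tfrac12-p)(1-\theta)+p\theta.$$

This is affine in $\theta$, and its values at $\theta=1$ and $\theta=1/k$ are the two terms that define $\gamma$. Averaging over the blocks gives (c). □

Throughout, $\exp_3(x)$ denotes $2^{2^{2^x}}$.

## 3. Bounding the number of buckets

Sections 3 and 4 assume a $k$-graded profile and $p<p_k$. By Lemma 1(c), separating the items of any set carries a quadratic cost, which the margins must offset. This section shows that the margins can do so only on a bounded number of size scales.

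### 3.1. An averaging lemma

The next lemma uses an energy-increment argument of the kind found in regularity lemmas for sequences [17]. For a vector-valued function $f$, let $f_I$ be its mean on the interval $I$.

**Lemma 2.** *Let $b$ be a bilinear form on a Euclidean space with $|b(x,y)|\le\beta\|x\|\|y\|$. Let $f$ be a step function from $(0,N]$ to the unit ball, and let $J$ be a positive integer. There is a subinterval $I$ with $|I|\ge2^{-J}N$ such that*

$$\iint_{\xi,\zeta\in I,\ \xi<\zeta}b(f(\xi),f(\zeta))\,d\xi\,d\zeta\ \le\ |I|^2\left(\frac12b(f_I,f_I)+\frac{2\beta}{\sqrt J}\right).$$

**Proof.** The symmetric part of $b$ contributes exactly $\frac12|I|^2b(f_I,f_I)$ to the integral. Let $|I|^2D(I)$ be the contribution of the antisymmetric part $b^-$, so that $|D(I)|\le\beta/2$.

Let $I',I''$ be the left and right halves of $I$, and put $e_I=(f_{I'}-f_{I''})/2$. Then

$$D(I)=\tfrac14\big(D(I')+D(I'')\big)+\tfrac12b^-(e_I,f_I),$$

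$$\|e_I\|^2=\tfrac12\big(\|f_{I'}\|^2+\|f_{I''}\|^2\big)-\|f_I\|^2.$$

Let $D_j$ and $\varepsilon_j^2$ be the averages of $D(I)$ and $\|e_I\|^2$ over the $2^j$ dyadic intervals of length $2^{-j}N$. The first identity gives $D_j\le\frac12D_{j+1}+\frac\beta2\varepsilon_j$. The second telescopes to give $\sum_j\varepsilon_j^2\le1$. Therefore

$$\sum_{j=0}^{J-1}D_j\le D_J-D_0+\beta\sqrt J\le2\beta\sqrt J.$$

Hence some dyadic interval of length at least $2^{-J}N$ has $D(I)\le2\beta/\sqrt J$. □

### 3.2. Large buckets and nested runs

Define

$$J_1=\left\lceil\frac{64k^2}{\gamma^2}\right\rceil,\qquad \eta=\frac{\gamma\,2^{-J_1}}{10},\qquad J_2=\left\lceil\frac{256k^2}{\gamma^2\eta^4}\right\rceil,\qquad L_0=\left\lceil\frac{2^{J_2+2}}{\gamma\eta^3}\right\rceil.$$

**Lemma 3.** *Every run $Y$ of an optimal ranking contains a bucket with at least $\eta|Y|$ items.*

**Proof.** Let $w$ be the largest bucket size in $Y$. List the items of $Y$ bucket by bucket, and let $f(\xi)$ be the vector of the $\lceil\xi\rceil$-th item. Each bucket then occupies an interval of length at most $w$.

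Apply Lemma 2 with $b=g$, $\beta=k$, and $J=J_1$. By Lemma 1(c), the integral for the resulting interval $I$ is at most $-\gamma|I|^2/4$.

Merging all buckets that lie entirely within $I$ cannot increase $G$. Thus, the pairs $\xi<\zeta$ that lie in two different such buckets contribute a nonnegative total to the integral. Every other pair either has a point in one of the at most two partly covered buckets, or lies within one bucket. These pairs have area at most $2w|I|+w|I|/2$, and the integrand is at least $-1$.

It follows that $\gamma|I|^2/4\le\frac52w|I|$. Hence $w\ge\gamma|I|/10\ge\eta|Y|$. □

Lemma 3 still allows long sequences of buckets with geometrically growing sizes. These are excluded by a different exchange. The underlying obstruction is related to the stability of Hilbert space [18].

**Lemma 4.** *Let $Y_1\subsetneq\dots\subsetneq Y_L$ be runs of an optimal ranking that share their first bucket. Suppose that the last bucket $Z_c$ of each $Y_c$ satisfies $|Z_c|\ge\eta|Y_c|$. Then $L\le L_0$.*

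**Proof.** Since $Y_c\subseteq Y_{c+1}\setminus Z_{c+1}$, we have $|Y_c|\le(1-\eta)^{d-c}|Y_d|$ for $c\le d$.

Fix $c<d$. The run $Y_d$ consists of the consecutive parts $E,Z_c,W,Z_d$, where $E=Y_c\setminus Z_c$, and where $E$ and $W$ may be empty. Rearrange it as

$$W,\quad Z_c\cup Z_d,\quad E,$$

with $Z_c\cup Z_d$ forming one bucket and the internal rankings of $E$ and $W$ unchanged. By optimality, the resulting decrease in $G$ is nonnegative:

$$\begin{aligned}0&\le a(E,Z_c\cup W\cup Z_d)+a(Z_c,W)+g(Z_c,Z_d)\\&=a(Y_c,Y_d)+g(Z_d,Z_c)+a(E,Z_c).\end{aligned}\tag{2}$$

The equality uses $a(Y_c,Y_c)=0$. The last term is at most $|Y_c|^2$ by Lemma 1(b).

Now consider pairs of vectors, with $\|(y,z)\|^2=\frac12(\|y\|^2+\|z\|^2)$. Define

$$v_c=\frac{(u(Y_c),u(Z_c))}{|Y_c|},\qquad b\big((y,z),(y',z')\big)=a(y,y')+g(z',z).$$

Each $v_c$ lies in the unit ball, and $b$ satisfies the hypothesis of Lemma 2 with $\beta=2k$. Dividing (2) by $|Y_c||Y_d|$ gives

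$$b(v_c,v_d)\ge-(1-\eta)^{d-c}.\tag{3}$$

By Lemma 1(b), this also holds for $c=d$.

On the other hand, the second component of any convex combination $v$ of the $v_c$ has the form $\theta x$ with $\theta\ge\eta$ and $x\in\Delta$. Thus $b(v,v)\le-\gamma\eta^2$.

Apply Lemma 2 to $f(\xi)=v_{\lceil\xi\rceil}$ on $(0,L]$ with $J=J_2$. The integral for the resulting interval $I$ is at most $-\gamma\eta^2|I|^2/4$. By (3), it is at least $-|I|\sum_{r\ge0}(1-\eta)^r=-|I|/\eta$. Therefore $2^{-J_2}L\le|I|\le4/(\gamma\eta^3)$. □

**Theorem 1.** *Let $k\ge2$ and $p\in(0,1]$ with $p<p_k$. For every $k$-graded profile, every optimal ranking of RANK-AGG($p$) has at most $K=4^{L_0}$ buckets, and $K\le\exp_3(O(k^2/\gamma^2))$.*

**Proof.** Arrange the buckets in a Cartesian tree [19]. Its root is a largest bucket, and its two subtrees are built recursively from the buckets before and after the root.

Fix a bucket $B$. Suppose that $Z$ is either $B$ or an ancestor of $B$ ranked after it. Then $Z$ is a largest bucket of the run from $B$ to $Z$. By Lemma 3, it contains at least an $\eta$ fraction of that run. By Lemma 4, there are at most $L_0$ such buckets $Z$.

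Reversing all input rankings and the optimal ranking gives the same bound for the ancestors ranked before $B$. Every path from the root therefore has at most $2L_0$ nodes. The tree is binary, so it has fewer than $4^{L_0}$ nodes. The estimate for $K$ follows from the definitions of the constants. □

## 4. An exact polynomial-time algorithm

Theorem 1 leaves up to $K^n$ candidate rankings. This section reduces them to polynomially many. The method assigns the items whose best bucket is clear and recurses on the rest. This pattern comes from approximation schemes for dense clustering and constraint problems [20,21]. Here, Lemma 1(c) makes it exact.

### 4.1. Few items are nearly indifferent

Let $B_1,\dots,B_K$ be the buckets of an optimal ranking, padded with empty sets. For a tuple of vectors $h=(h_1,\dots,h_K)$, define the *score* of item $i$ in position $c$ by

$$\phi_h(i,c)=\sum_{d<c}g(h_d,u_i)+\sum_{d>c}g(u_i,h_d).$$

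Write $\phi$ for the scores obtained from $h_c=u(B_c)$.

**Lemma 5.** *For $c\ne d$ and $V\subseteq B_c$,*

$$\sum_{i\in V}\big(\phi(i,c)-\phi(i,d)\big)\ge\gamma|V|^2.$$

*In particular, every item has its unique highest score in its own bucket, and identical items are tied in every optimal ranking.*

**Proof.** Move all of $V$ from $B_c$ to $B_d$. The sum $\sum_{i\in V}(\phi(i,d)-\phi(i,c))$ correctly counts the change in $G$ on pairs with exactly one item in $V$. It also includes the term $g(V,V)$, although the pairs within $V$ remain tied. By optimality,

$$\sum_{i\in V}\big(\phi(i,d)-\phi(i,c)\big)-g(V,V)\le0.$$

Lemma 1(c) gives $g(V,V)\le-\gamma|V|^2$, which proves the inequality. The remaining assertions follow by taking $|V|=1$, since identical items have the same scores. □

### 4.2. Estimating the scores

The next lemma is a low-rank approximation argument in the style of Frieze and Kannan [22].

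**Lemma 6.** *Fix a rational $\varepsilon\in(0,1]$, and let $C_\varepsilon=(4\varepsilon^{-3}+1)^{\varepsilon^{-4}}$. Given a nonempty $U\subseteq\mathcal X$, one can compute in polynomial time a set $\mathcal N(U)$ of at most $C_\varepsilon$ rational vectors such that, for every $T\subseteq U$, the vector $u(T)$ is within distance $2\varepsilon|U|$ of a member of $\mathcal N(U)$.*

**Proof.** Maintain a subspace $S$, initially $\{0\}$, and let $r_i$ be the component of $u_i$ orthogonal to $S$. While some $j\in U$ satisfies $\sum_{i\in U}\langle r_i,r_j\rangle^2>\varepsilon^4|U|$, enlarge $S$ by $r_j$.

Since $\|r_j\|\le1$, each step decreases $\sum_{i\in U}\|r_i\|^2$ by more than $\varepsilon^4|U|$. This sum starts at $|U|$, so $\dim S\le\varepsilon^{-4}$. At termination, every $T\subseteq U$ satisfies

$$\Big\|\sum_{i\in T}r_i\Big\|^2\le|U|\Big(\sum_{i,j\in U}\langle r_i,r_j\rangle^2\Big)^{1/2}\le\varepsilon^2|U|^2.$$

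The chosen vectors form a rational orthogonal basis of $S$. Rescale them by powers of two to have norms in $(1/2,1]$. In this basis, the projection of $u(T)$ onto $S$ has coordinates in $[-2|U|,2|U|]$. Rounding these toward zero to multiples of $\varepsilon^3|U|$ moves the projection by at most $\varepsilon|U|$. Take $\mathcal N(U)$ to be the set of all grid points in this range. □

### 4.3. The algorithm

Set $\varepsilon=\gamma/(16kK^3)$. In the following procedure, $A_c$ holds the items assigned to position $c$, and $U$ holds the unassigned items.

> **Algorithm 1.** Call SEARCH$(\emptyset,\dots,\emptyset;\mathcal X)$ and return the recorded rankings with the largest value of $G$.
>
> SEARCH$(A_1,\dots,A_K;U)$:
>
> 1. If $U=\emptyset$, record the ranking $(A_1,\dots,A_K)$, omitting empty sets, and return.
> 2. Set $\rho=\gamma|U|/(8K^2)$.
> 3. For each $(z_1,\dots,z_K)\in\mathcal N(U)^K$:
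>    - Set $h_c=u(A_c)+z_c$ for all $c$.
>    - Form $A'_c$ by adding to $A_c$ each $i\in U$ with $\phi_h(i,c)>\phi_h(i,d)+2\rho$ for all $d\ne c$.
>    - Let $U'$ be the set of items still unassigned. If $|U'|\le|U|/2$, call SEARCH$(A'_1,\dots,A'_K;U')$.

**Theorem 2.** *Fix $k\ge2$ and a rational $p\in(0,1]$ with $p<p_k$. On $k$-graded profiles, Algorithm 1 lists all optimal rankings of RANK-AGG($p$) in time polynomial in $n$ and $m$. The exponent is at most $\exp_3(O(k^2/\gamma^2))$.*

**Proof.** The recursion has depth at most $\log_2n+1$, and each call makes at most $C_\varepsilon^K$ further calls. There are thus $O\big((2n)^{K\log_2C_\varepsilon}\big)$ calls, each taking polynomial time. This gives the stated exponent.

Fix any optimal ranking $(B_1,\dots,B_K)$, using Theorem 1. Say that a call is *correct* if $A_c\subseteq B_c$ for all $c$. The first call is correct. It suffices to show that every correct call with $U\ne\emptyset$ makes another correct call.

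By Lemma 6, some iteration has $\|z_c-u(B_c\cap U)\|\le2\varepsilon|U|$ for all $c$. In that iteration, Lemma 1(a) gives

$$|\phi_h(i,c)-\phi(i,c)|\le2kK\varepsilon|U|=\rho\qquad\text{for all }i,c.$$

An item added to $A'_c$ therefore has its highest true score in position $c$. By Lemma 5, it belongs to $B_c$.

If an item $i\in B_c$ remains unassigned, then $\phi(i,c)-\phi(i,d)\le4\rho$ for some $d\ne c$. For fixed $c$ and $d$, Lemma 5 shows that the set $V$ of such items satisfies $\gamma|V|^2\le4\rho|V|$. Hence

$$|U'|\le\frac{4K^2\rho}{\gamma}=\frac{|U|}{2}.$$

The recursive call is therefore made, and it is correct. □

**Corollary 1.** *For every fixed $k$, a $k$-graded profile has polynomially many Kemeny–Snell medians, and all of them can be computed in polynomial time. In particular, one can decide in polynomial time whether an item is ranked first in some median or in every median.*

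**Proof.** Apply Theorem 2 with $p=1/2<p_k$. □

## 5. Effect of the penalty parameter

Both preceding theorems stop exactly at $p_k$. From that value on, the cost of separating items can be canceled, leaving only the margins.

**Theorem 3.** *Fix $k\ge3$ and a rational $p\in[p_k,1]$. On $k$-graded profiles, RANK-AGG($p$) is NP-hard, and its unique optimal ranking can have $n$ buckets for every $n$.*

**Proof.** Put $\tau=(2p-1)/(4p-1)$. The condition $p\ge p_k$ gives $1/k\le\tau<1$. By (1), whenever $t_{ij}=\tau m$,

$$g_{ij}=\frac{s_{ij}-s_{ji}}{2m}.\tag{4}$$

We reduce from minimum feedback arc set [23]. By subdividing arcs, assume that the digraph has no loops, parallel arcs, or 2-cycles. Its vertices are the items.

Give the items distinct vectors $w_i\in\{0,1\}^d$, where $d=\lceil\log_2n\rceil$. For uniform $(r_0,r)\in\mathbb Z_k^{d+1}$, the grades

$$x_i=r_0+r^\top w_i\bmod k$$

are uniform and pairwise independent. Indeed, $x_i$ is uniform given $r$, and $x_i-x_j$ is a uniform function of $r$ because $w_i-w_j$ has an entry $\pm1$. Smaller grades are ranked first.

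For an arc $(i,j)$, modify this random ranking by resetting $x_j$. Set it to $x_i$ with probability $1/k$, and to $x_i+1\bmod k$ otherwise. Every pair is still tied with probability $1/k$. All expected margins vanish except on the pair $\{i,j\}$, where the margin of $i$ over $j$ is $(k-1)(k-2)/k^2>0$.

For each arc, include all $k^{d+2}$ equally likely outcomes in the profile. Then replicate the profile a constant number of times and add one-bucket rankings, so that these form the fraction $(k\tau-1)/(k-1)$ of the whole. The result has polynomial size and satisfies $t_{ij}=\tau m$ for all $i\ne j$.

By (4), $G(\pi)$ is a positive multiple of the number of forward arcs minus the number of backward arcs. Any bucket can be made strict without decreasing $G$, by taking the better of an arbitrary order and its reverse. An optimal ranking therefore yields a minimum feedback arc set.

Finally, applying the construction to a transitive tournament gives a unique optimal ranking, which is strict. □

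**Example 1.** For approval ballots, every fixed rational penalty is tractable. For $k=3,4,5,10$, the thresholds are $1$, $3/4$, $2/3$, and $9/16$. Thus, on five-star ratings, the problem is polynomial for $p=1/2$. It is NP-hard for the value $p=3/4$ singled out in [3] and for the value $p=1$ used in [9].

If the consensus is required to be strict, only the margins matter. The same reduction then proves NP-hardness for every $k\ge3$ and every $p$. Allowing ties in the consensus is therefore essential to Corollary 1.

## 6. Effect of the number of grades

For Kemeny aggregation, the bounds in Theorems 1 and 2 are $\exp_3(O(k^4))$. This section shows that three exponentials are needed, assuming ETH in the case of the running time.

Let $p=1/2$ throughout. Adding the constant $\sum_{i<j}t_{ij}$ to $2mG$ shows that the optimal rankings are the maximizers of

$$F(\pi)=\sum_{i\succ_\pi j}(s_{ij}-s_{ji})+\sum_{i<j,\ i\approx_\pi j}t_{ij}.\tag{5}$$

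### 6.1. Prescribing margins with few ties

**Definition 3.** An antisymmetric matrix is *elementary* if there are pairwise disjoint index sets $P_1,P'_1,P_2,P'_2,\dots$ such that its entries are $1$ on each $P_c\times P'_c$, $-1$ on each $P'_c\times P_c$, and $0$ elsewhere. A matrix has *cost at most $C$* if it is a nonnegative rational combination of elementary matrices whose coefficients sum to at most $C$.

**Lemma 7.** *Let $C$ be a positive integer, and let $A$ have cost at most $C$. There is a $9C$-graded profile on the indices of $A$ such that, with $\omega=m/(3C)$, all $i\ne j$ satisfy $s_{ij}-s_{ji}=\omega A_{ij}$ and $t_{ij}\le\omega$.*

**Proof.** Choose one of the elementary matrices, each with probability equal to its coefficient divided by $C$. With the remaining probability, choose the zero matrix.

Grades are pairs of digits, ordered lexicographically. For each $c$, independently draw $z_c\in\mathbb Z_3$ uniformly. Give first digit $z_c$ to $P_c$ and first digit $z_c+1\bmod3$ to $P'_c$. All other indices receive independent uniform first digits. Every index receives an independent uniform second digit from $3C$ values.

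The expected margin is $1/3$ on each $P_c\times P'_c$. By symmetry, it is zero wherever the chosen matrix is zero. Each tie has probability at most $1/(3C)$. All probabilities are rational, so a finite profile realizes this distribution. □

### 6.2. A median with triply exponentially many buckets

Let $q$ be a sufficiently large integer, and set

$$H=2^q,\qquad R=10q^3,\qquad\lambda=1-1/q.$$

Build a rooted tree with levels $0,\dots,H-1$. A node of level $j<H-1$ has two children if $R$ divides $j+1$, and one child otherwise. The number of leaves is

$$Q=2^{\lfloor(H-1)/R\rfloor}\ge2^{2^{q/2}}.$$

Each node $v$ of level $j$ has two *guards* $x_v$ and $y_v$, each of level $j$ and weight $\lambda^j$. There are at most $2^H$ guards. Let $\sigma$ be the strict order obtained recursively by listing $x_v$, then the lists of the children of $v$, and then $y_v$. The guards are thus nested like parentheses.

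For a set $S$ of guards, let $O_S$ be the antisymmetric matrix with entry $1$ at $(x,y)$ when $x,y\in S$ and $x\succ_\sigma y$. It is zero outside $S\times S$. Repeated halving shows that a sum of such matrices, over disjoint sets of size at most $2^d$, has cost at most $d$.

For each integer $b\ge0$ and each node of level $bR$, form a *cluster*. It consists of the guards of that node and of its descendants with level less than $(b+2)R$. A cluster has at most $6R$ guards. The clusters with $b$ even are disjoint, as are those with $b$ odd.

Add one further index $*$, which is used in Section 6.3. Let $A=A^1+A^2+A^3$, where the three matrices are antisymmetric and have no nonzero entries other than those determined below.

- $A^1=\frac1HO_{\text{all guards}}+3\sum_{\text{clusters }S}O_S$. Its cost is at most $1+6\lceil\log_2(6R)\rceil$.
- $A^2$ has entries $1/q$ at $(x_v,z)$ and $(z,y_v)$ for every guard $z$ of larger level than $v$. Repeated halving of the $2^q$ levels expresses $qA^2$ as a sum of $2q$ elementary matrices, $q$ for each of these two kinds of entry. Its cost is at most $2$.
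- $A^3$ has entries $2$ at $(x_v,*)$ and $(*,y_v)$ for all $v$. Its cost is at most $4$.

Apply Lemma 7 with $C=7+6\lceil\log_2(6R)\rceil$, and call the result the *base profile*. Put $\tau_{xy}=t_{xy}/\omega\in[0,1]$ for $x\ne y$. For a ranking $\pi$ of the guards, define

$$\Phi(\pi)=\sum_{x\succ_\pi y}w_xw_yA_{xy}+\sum_{\{x,y\}:\,x\approx_\pi y}w_xw_y\tau_{xy},$$

where $w_x$ is the weight of $x$ and both sums are over pairs of distinct guards.

Suppose that the guards of some set of nodes of one level are ordered as in $\sigma$. For any other element $z$, summing over these nodes gives

$$\sum_v\big[\operatorname{sign}(\pi_z-\pi_{x_v})+\operatorname{sign}(\pi_{y_v}-\pi_z)\big]=\begin{cases}2&\text{if }x_v\succ_\pi z\succ_\pi y_v\text{ for some }v,\\1&\text{if }z\text{ is tied with one of these guards},\\0&\text{otherwise.}\end{cases}\tag{6}$$

**Lemma 8.** *For sufficiently large $q$, the order $\sigma$ is the unique maximizer of $\Phi$.*

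**Proof.** A *forest* will mean either the whole tree or the set of proper descendants of one node. We prove the assertion for the guards of every forest, by induction on its height. The empty forest is trivial.

Measure depth from the roots of the forest, and rescale so that guards of depth $j$ have weight $\lambda^j$. There are at most $4\cdot2^{j/R}$ such guards. The total weight $W_h$ at depths $h$ and beyond therefore satisfies

$$W_h\le4\sum_{j\ge h}e^{-j/(2q)}\le16q\,e^{-h/(2q)}.$$

Since $|A_{xy}|\le7$, changing the relation of a pair changes its contribution by at most $14w_xw_y$. Call a guard *shallow* if its depth is less than $q^3$, and let $\pi$ be a maximizer.

*Step 1: the shallow guards are ordered as in $\sigma$.* All guards of depth less than $R$ lie in one cluster. For any two of them with $x\succ_\sigma y$, we have $A_{xy}\ge2$ and $\tau_{xy}\le1$. Departing from $\sigma$ on this pair thus loses at least $w_xw_y$. If $\pi$ departed from $\sigma$ on a shallow pair, then

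$$\Phi(\sigma)-\Phi(\pi)\ge\lambda^{2q^3}-14W_0W_R\ge e^{-4q^2}-3584q^2e^{-5q^2}>0,$$

a contradiction.

*Step 2: every non-shallow guard $z$ descending from a root $v$ lies strictly between $x_v$ and $y_v$.* Suppose otherwise. Move $z$ into a bucket of its own, placed as in $\sigma$ relative to all shallow guards. The change in $\Phi$, divided by $w_z$, has three parts.

First, no $A^1$ term between $z$ and a shallow guard decreases. The term involving $x_v$ or the term involving $y_v$ increases by at least $1/H$.

Second, consider the $A^2$ terms and tie terms between $z$ and the shallow guards. The $A^2$ terms sum to $\frac1q\sum_{j<q^3}\lambda^jN_j$, where $N_j$ is the quantity (6) for depth $j$. After the move, every $N_j$ equals $2$. If $z$ was tied with no shallow guard, this part does not decrease.

Otherwise, $z$ was tied with exactly one shallow guard, say of depth $d$. Only deeper guards lie between the two guards of a node in $\sigma$. Hence $N_j\le1$ held before the move for all $d\le j<q^3$. This part therefore changes by at least

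$$\frac1q\sum_{j=d}^{q^3-1}\lambda^j-\lambda^d=-\lambda^{q^3}.$$

Third, the terms between $z$ and the other non-shallow guards change by at least $-14W_{q^3}$. The total is at least

$$2^{-q}-e^{-q^2}-224q\,e^{-q^2/2}>0,$$

again a contradiction.

By Steps 1 and 2, the guards strictly between $x_v$ and $y_v$, for a root $v$, are exactly those of its proper descendants. They form a run of $\pi$. Their ranking must maximize $\Phi$ for their own forest, since it can be replaced without affecting any other pair. The induction hypothesis completes the proof. □

**Theorem 4.** *For all sufficiently large $k$, some $k$-graded profile has a unique Kemeny–Snell median with at least $\exp_3(k/300)$ buckets.*

**Proof.** Take $q=2^{\lfloor k/200\rfloor}$. Then $9C=387+162\lfloor k/200\rfloor\le k$ for large $k$.

Delete $*$ from the base profile. Replace each guard by a group of identical items, with group sizes proportional to the weights. By Lemma 5, every optimal ranking keeps each group tied. On such rankings, (5) is a constant plus a positive multiple of $\Phi$.

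By Lemma 8, the unique optimal ranking is given by $\sigma$. It has more than $Q\ge\exp_3(\lfloor k/200\rfloor-1)$ buckets. □

### 6.3. The exponent of the running time

The gaps between leaf guards can serve as slots for additional items, which are rewarded for being tied with each other. This leads to an auxiliary problem. Given $Q$ slots, $n_0$ items, and nonnegative integer rewards $r(i,c)$, assign every item $i$ to a slot $c(i)$ so as to maximize

$$\Psi=\sum_i r(i,c(i))+\sum_c n_c^2,$$

where $n_c$ is the number of items in slot $c$.

**Lemma 9.** *Let $3\le\kappa<Q$. Deciding whether a graph with $\nu$ vertices has a clique of size $\kappa$ reduces to maximizing $\Psi$, with $n_0=O(\kappa^2\nu^3)$ and rewards $O(n_0^2)$.*

**Proof.** We use the standard device of labeling vertices by a Sidon set. Give vertex $i\in\{1,\dots,\nu\}$ the label $i+2\nu i^2\le N:=3\nu^3$. The difference of the labels of $i\ne j$ determines $i-j$ through its residue modulo $2\nu$, and then determines $i+j$. It therefore determines both vertices.

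Name $\kappa+1$ of the slots $0,\dots,\kappa$. For $d\ge1$, let $S_{0d}$ be the set of labels. For $1\le c<d$, let $S_{cd}$ be the set of differences of labels of adjacent vertices, taken in both orders. Consider antisymmetric integer arrays $(z_{cd})$ with entries in $[-N,N]$. A clique exists if and only if some such array satisfies

$$z_{cd}\in S_{cd}\quad(c<d),\qquad z_{cd}+z_{de}+z_{ec}=0\quad(c<d<e).\tag{7}$$

Indeed, the equations say that $z_{cd}=z_{0d}-z_{0c}$. The memberships then say that $z_{01},\dots,z_{0\kappa}$ label pairwise adjacent vertices.

For $c<d$, define

$$\psi_{cd}(z)=\mathbb 1[z\in S_{cd}]-(\kappa+1)z^2.$$

Its increments are non-increasing. Create $2N$ items for this pair, indexed by $z=-N+1,\dots,N$. Let $n_0=N\kappa(\kappa+1)$ be the total number of items, and let $D=n_0^2+1$. Item $z$ receives reward $D$ in slot $d$, reward $D+\psi_{cd}(z)-\psi_{cd}(z-1)\ge0$ in slot $c$, and zero elsewhere.

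Because $D>n_0^2$, an optimal assignment sends every item of this pair to $c$ or $d$. Suppose that $N+z_{cd}$ of them go to $c$. Their best total reward is a constant plus $\psi_{cd}(z_{cd})$. Moreover, $n_c=\kappa N+\sum_dz_{cd}$. Expanding the squares verifies the identity

$$\sum_c\Big(\sum_dz_{cd}\Big)^2=(\kappa+1)\sum_{c<d}z_{cd}^2-\sum_{c<d<e}(z_{cd}+z_{de}+z_{ec})^2.$$

Consequently, up to a known additive constant, the maximum of $\Psi$ equals

$$\max_z\Big[\sum_{c<d}\mathbb 1[z_{cd}\in S_{cd}]-\sum_{c<d<e}(z_{cd}+z_{de}+z_{ec})^2\Big].$$

This equals $\binom{\kappa+1}2$ exactly when (7) has a solution. □

**Theorem 5.** *Kemeny aggregation with ties of $k$-graded profiles is W[1]-hard with parameter $k$. Assuming ETH, for every sufficiently large fixed $k$ it cannot be solved in time $O\big((nm)^{\exp_3(k/300)}\big)$.*

**Proof.** We embed the instance of Lemma 9. All implied constants in the embedding depend only on $q$.

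Replicate the base profile until it has $m_0$ rankings, where $m_0$ is chosen below. Replace each guard of level $j$ by $\frac{m_0}8\lambda^{j-H+1}$ identical items. Each leaf guard then has $m_0/8$ items. Replace $*$ by the $n_0$ items of the assignment problem, which we call *free*. The slot of a leaf $v$ consists of the positions strictly between $x_v$ and $y_v$.

For each unit of reward $r(i,v)$, add four rankings with three buckets, following McGarvey's cancellation construction [24]:

$$(x_v,\ i,\ \text{rest}),\qquad(\text{rest},\ x_v,\ i),\qquad(i,\ y_v,\ \text{rest}),\qquad(\text{rest},\ i,\ y_v).$$

They add margin $2$ for each item of $x_v$ over $i$, and for $i$ over each item of $y_v$. All other margins are unchanged. The number $m_1=O(\nu^9)$ of added rankings does not depend on $m_0$.

Take $m_0$ to be a sufficiently large constant multiple of $m_1n_0^2$, with the constant chosen to make all group sizes integers. The instance has $O(\nu^{15})$ items and $O(\nu^{15})$ rankings.

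By Lemma 5, an optimal ranking keeps each guard group tied. In (5), the base rankings contribute a positive constant multiple of $m_0^3\Phi$ on pairs from different guard groups. All other nonconstant terms total $O((m_1+n_0)m_0^2)$. By Lemma 8 and the choice of $m_0$, the guard groups must be ordered as in $\sigma$.

Next, fix this order and consider a free item. Its base contribution with the guards is a positive constant multiple of $m_0^2\sum_j\lambda^j\theta_j$, where, by (6):

- $\theta_j=4$ if the item lies strictly between the guards of a node of level $j$;
- $\theta_j\le3$ otherwise.

This contribution is the same in all slots, and it is smaller by $\Omega(m_0^2)$ in every other position. The remaining nonconstant terms total $O(m_0m_1n_0^2)$. Hence every free item lies in a slot.

Among rankings of this form, the added margins contribute $4(m_0/8)\,r(i,v)$ for a free item $i$ in slot $v$. The terms for the other leaves cancel. Each tied pair of free items contributes $m_0$ through the base rankings. Thus

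$$F=\text{constant}+\frac{m_0}2\Big(\sum_ir(i,c(i))+2\cdot\#\{\text{tied pairs of free items}\}\Big)+E.$$

Here $E$ counts the ties between free items in the added rankings, and $0\le E\le m_1n_0^2/2<m_0/2$. An optimal ranking must therefore maximize the integer in parentheses. Its maximum is $\max\Psi-n_0$, attained by tying the free items within each slot. By Lemma 9, this value decides the clique instance.

Given $\kappa$, choosing a sufficiently large $q$ with $Q>\kappa$ gives a parameterized reduction from Clique. This proves W[1]-hardness.

For the second assertion, ETH implies that 3-coloring on $N$ vertices has no $O(2^{\delta_0N})$ algorithm, for some $\delta_0>0$ [25]. Splitting the vertices into $\kappa$ groups reduces 3-coloring to $\kappa$-Clique on at most $\kappa3^{\lceil N/\kappa\rceil}$ vertices (cf. [26]). Hence there is an absolute constant $\delta>0$ such that, for every fixed $\kappa\ge3$, the latter problem has no $O(\nu^{\delta\kappa})$ algorithm.

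Take $q=2^{\lfloor k/200\rfloor}$ and $\kappa=Q-1$. An $O((nm)^e)$ algorithm for $k$-graded profiles, with $e\ge1$, would solve $\kappa$-Clique in time $O(\nu^{31e})$. Therefore $e>\delta(Q-1)/31$, which exceeds $\exp_3(k/300)$ for all sufficiently large $k$. □

## 7. Conclusion and future research

This work classifies RANK-AGG($p$) for complete rankings on every fixed rating scale and for every fixed rational $p\in(0,1]$. Below $p_k=(k-1)/(2k-4)$, optimal rankings have boundedly many buckets and can all be found in polynomial time. From $p_k$ on, the problem is NP-hard. Kemeny aggregation lies on the tractable side for every $k$, and $1/2$ is the largest penalty with this property unless P = NP. This supplies a computational criterion for choosing the penalty parameter.

Algorithm 1 is not practical with the constants derived here. Theorem 5 indicates that no polynomial-time algorithm has a modest exponent when $k$ is large, but it leaves open whether fast exact methods exist for three or five grades. A second question concerns the largest possible number of buckets of a median, which lies between $\exp_3(\Omega(k))$ and $\exp_3(O(k^4))$. A third is whether similar results hold for sparse, incomplete ratings, where Lemma 1(c) no longer gives a uniform bound.
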